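\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}

\begin{document}
\title{A Short Proof of Prior Monotonicity in Dirichlet Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision maker draws $n$ observations, one at a time, from two arms whose distributions carry independent Dirichlet process priors, and wishes to maximize the expected discounted total. Yu (2011a) proved that the value of this problem (i) increases with the prior mean distribution of an arm in the increasing convex order, and (ii) decreases with the prior weight of an arm. The second result settled a conjecture of Clayton and Berry (1985). We give short proofs of both, for arbitrary nonnegative discount sequences and arbitrary prior mean distributions with finite first moments. The proofs rest on one inequality of Jensen type, which passes directly through the dynamic programming recursion. No differentiation, induction on the support, discretization or truncation is needed. We also give a complete proof that the break-even value of the one-armed bandit decreases strictly with the prior weight.

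{\bf Keywords:} Dirichlet bandits; dynamic programming; increasing convex order; Jensen's inequality; prior weight.

{\bf MSC 2020:} Primary 62L05, 62C10; Secondary 62L15, 60E15.
\end{abstract}

\section{Introduction}
In a bandit problem each observation is both a reward and a source of information about later rewards; Berry and Fristedt (1985) is the standard account of the Bayesian theory. Here there are two arms and $n$ stages. At stage $i$ a {\it strategy} chooses an arm in the light of the earlier observations, and that arm returns an observation $Z_i$. Given a sequence $A_n=(a_1,\ldots,a_n)$ of nonnegative discount factors, the {\it value} of the bandit is the maximum of $E\sum_{i=1}^n a_iZ_i$ over all strategies. We call an arm {\it optimal initially} if some strategy attaining the value begins with it.

The Dirichlet bandit was introduced by Clayton and Berry (1985) for one unknown arm, and by Chattopadhyay (1994) for two. Arm $i$ produces independent draws from an unknown distribution $P_i$, and $P_1,P_2$ are independent Dirichlet processes (Ferguson 1973) with parameters $\alpha_1,\alpha_2$. These are finite nonnull measures on $\mathbf R$. When $\alpha_i=MF$ with $F$ a probability distribution, $M$ is the {\it prior weight} of the arm and $F$ its {\it prior mean distribution}. Taking $F$ on $\{0,1\}$ gives a Bernoulli arm with a beta prior.

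One expects that an arm is worth more when less is known about it, other things being equal. Gittins and Wang (1992) proved this for the Gittins indices of Bernoulli and some other parametric arms. For Dirichlet arms, Clayton and Berry (1985) conjectured that the break-even value decreases in $M$. Yu (2011a) confirmed the conjecture through his main theorem, which says that the value of the two-armed bandit decreases in $M$. He also showed that the value increases with $F$ in the increasing convex order. Analogues for exponential families are in Yu (2011b), and both sets of results were published in Yu (2017). Related convex order comparisons are given by Letac and Piccioni (2014) for the random mean of a Dirichlet process, and by Bayraktar and Wang (2026) for posterior updates in one-parameter exponential families.

The only earlier proof of prior weight monotonicity for Dirichlet bandits that we know is Yu's; our comparisons and numbering refer to the version in Yu (2011a). It first shows, by differentiation and a limiting argument, that the value is convex under transfers of mass between two atoms. An induction on the number of atoms, using leave-one-out distributions and convex order comparisons, then yields a key inequality for finitely supported $F$. A rescaling argument gives the theorem for such $F$. Finally a discretization and a truncation, each with its own coupling, remove the restriction on the support.

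We keep the induction on the horizon and the rescaling, both of which are taken from Yu, and replace all the other steps by Lemma~\ref{lem1}. The lemma says that collapsing any part of the parameter measure to a single atom, placed at a point drawn from that part, increases the value on average. The inequality itself is not new: for finite support it is a case of Yu's Lemma~4, and his Remark~2 notes that it extends by approximation. Our observation is that it can serve as its own induction hypothesis, so that it can be proved in a few lines for all $F$ at once. The proof of the main theorem (Theorem~\ref{thm2}) consists of this lemma and one further chain of two inequalities. It uses no stochastic orders and does not depend on prior mean monotonicity (Theorem~\ref{thm1}).

Throughout, all measures are finite and have finite first absolute moments, and ``increasing'' and ``decreasing'' are meant in the weak sense. For distributions $F$ and $\tilde F$, the relation $F\leq_{\rm icx}\tilde F$ means that $\int g\,dF\leq\int g\,d\tilde F$ for every increasing convex $g$ for which the integrals exist (Shaked and Shanthikumar 2007). Two of its properties enter Theorem~\ref{thm1}. It is preserved when both sides are mixed in the same proportion with a third distribution. Also, by Jensen's inequality, the point mass $\delta_x$ satisfies $\delta_x\leq_{\rm icx}H$ whenever $H$ has mean at least $x$.

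\section{Prior mean monotonicity}
Write $W(\alpha_1,\alpha_2;A_n)$ for the value, with $W=0$ when $n=0$, and put $A_n^1=(a_2,\ldots,a_n)$. An observation from an arm with parameter $\alpha$ has distribution $\alpha/\alpha(\mathbf R)$, and observing $x$ changes the parameter to $\alpha+\delta_x$. This gives the usual dynamic programming recursion $W=\max\{W^1,W^2\}$, where
\begin{align}
\label{W1}
W^1(\alpha_1,\alpha_2;A_n)&=\frac{1}{\alpha_1(\mathbf R)}\int\left[a_1y+W(\alpha_1+\delta_y,\alpha_2;A_n^1)\right]\alpha_1(dy),\\
\label{W2}
W^2(\alpha_1,\alpha_2;A_n)&=\frac{1}{\alpha_2(\mathbf R)}\int\left[a_1y+W(\alpha_1,\alpha_2+\delta_y;A_n^1)\right]\alpha_2(dy).
\end{align}
By induction, $W$ is measurable in $(\alpha_1,\alpha_2)$. Let $m(\alpha)=\int|y|\,\alpha(dy)/\alpha(\mathbf R)$. Conditioning on $P_1,P_2$ shows that, under any strategy,
\begin{equation}
\label{bound}
E|Z_i|\leq m(\alpha_1)+m(\alpha_2).
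\end{equation}
Hence $|W|$, $|W^1|$ and $|W^2|$ are at most $(m(\alpha_1)+m(\alpha_2))\sum_i a_i$. This makes all the integrals below absolutely convergent and justifies changing their order. In proofs we abbreviate
$$W(\gamma)=W(\gamma,\alpha_2;A_n),\quad W^i(\gamma)=W^i(\gamma,\alpha_2;A_n),\quad V(\gamma)=W(\gamma,\alpha_2;A_n^1).$$
Each induction on $n$ concerns all priors and all discount sequences of length $n$ simultaneously.

\begin{lemma}
\label{lem1}
Let $\alpha$ be a measure, possibly zero, and let $X$ have distribution $F$. For $r>0$ and $s\geq 0$,
\begin{align}
\label{J}
W(\alpha+rF,\alpha_2;A_n)&\leq E\,W(\alpha+r\delta_X,\alpha_2;A_n),\\
\label{K}
E\,W(\alpha+rF+s\delta_X,\alpha_2;A_n)&\leq E\,W(\alpha+(r+s)\delta_X,\alpha_2;A_n).
\end{align}
\end{lemma}

\begin{proof}
For a given $n$, inequality (\ref{J}) for all $r$ and $F$ implies (\ref{K}). Indeed, applying (\ref{J}) with weight $r+s$ and distribution $F_x=(rF+s\delta_x)/(r+s)$ gives
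$$W(\alpha+rF+s\delta_x)\leq\int W(\alpha+(r+s)\delta_y)\,F_x(dy).$$
Integrating with respect to $F(dx)$ yields (\ref{K}), because $\int F_x\,F(dx)=F$.

We prove (\ref{J}) by induction, the case $n=0$ being trivial. Suppose that (\ref{J}), and hence (\ref{K}), holds for $n-1$ stages. With $K=\alpha(\mathbf R)+r$, formula (\ref{W1}) gives
\begin{align*}
K\,W^1(\alpha+rF)
&=\int\left[a_1y+V(\alpha+\delta_y+rF)\right]\alpha(dy)\\
&\qquad+rE\left[a_1X+V(\alpha+rF+\delta_X)\right]\\
&\leq E\int\left[a_1y+V(\alpha+\delta_y+r\delta_X)\right]\alpha(dy)\\
&\qquad+rE\left[a_1X+V(\alpha+(r+1)\delta_X)\right]\\
&=K\,E\,W^1(\alpha+r\delta_X).
\end{align*}
Here we applied (\ref{J}), with $\alpha+\delta_y$ in place of $\alpha$, to the first term, and (\ref{K}), with $s=1$, to the second. Applying (\ref{J}) under the integral in (\ref{W2}) gives $W^2(\alpha+rF)\leq E\,W^2(\alpha+r\delta_X)$. Thus $W^1(\alpha+rF)$ and $W^2(\alpha+rF)$ are both at most $E\,W(\alpha+r\delta_X)$, and so is their maximum.
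\end{proof}

The first application is Theorem~1 of Yu (2011a). The argument follows his, with Lemma~\ref{lem1} supplying the convexity.

\begin{theorem}
\label{thm1}
Let $M>0$, and let $F\leq_{\rm icx}\tilde F$ be distributions with finite means. Then
$$W(MF,\alpha_2;A_n)\leq W(M\tilde F,\alpha_2;A_n).$$
\end{theorem}

\begin{proof}
We use induction from $n=0$. The inequality for $W^2$ follows from (\ref{W2}) and the induction hypothesis. For $W^1$, put $g(x)=V(M\tilde F+\delta_x)$. If a distribution $H$ has mean at least $x$, then $\delta_x\leq_{\rm icx}H$, so the induction hypothesis and (\ref{J}) give
$$g(x)\leq V(M\tilde F+H)\leq\int g\,dH.$$
One-point distributions $H$ show that $g$ is increasing, and two-point distributions with mean $x$ show that it is convex. The induction hypothesis also gives $V(MF+\delta_x)\leq g(x)$. Therefore
$$W^1(MF)\leq\int[a_1x+g(x)]\,F(dx)\leq\int[a_1x+g(x)]\,\tilde F(dx)=W^1(M\tilde F),$$
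which completes the induction.
\end{proof}

The one-armed bandit is the case $\alpha_2=\delta_\lambda$, in which arm 2 always pays $\lambda$. The sequence $A_n$ is called {\it regular} if its tail sums $b_j=\sum_{i\geq j}a_i$ satisfy $b_{j+1}^2\geq b_jb_{j+2}$ for all $j\geq1$. We recall the classical description of this case (Berry and Fristedt 1979; 1985, Chapter 5). If $A_n$ is regular and $a_1>0$, there is a {\it break-even value} $\Lambda=\Lambda(\alpha;A_n)$ such that arm 1 is optimal initially exactly when $\lambda\leq\Lambda$, and arm 2 exactly when $\lambda\geq\Lambda$. In the latter case it is optimal to use arm 2 at every stage. Consequently
\begin{equation}
\label{Lam}
\lambda<\Lambda(\alpha;A_n)\quad\Longleftrightarrow\quad W(\alpha,\delta_\lambda;A_n)>\lambda\sum_{i=1}^na_i.
\end{equation}
An inequality between values that holds for every $\lambda$ thus passes to the break-even values.

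\begin{corollary}
\label{coro1}
If $A_n$ is regular with $a_1>0$, then $\Lambda(MF;A_n)\leq\Lambda(M\tilde F;A_n)$ whenever $M>0$ and $F\leq_{\rm icx}\tilde F$.
\end{corollary}

\section{Prior weight monotonicity}
We now come to the main theorem, Theorem~2 of Yu (2011a).

\begin{theorem}
\label{thm2}
For every distribution $F$ with a finite mean and all $0<M<\tilde M$,
$$W(MF,\alpha_2;A_n)\geq W(\tilde MF,\alpha_2;A_n).$$
\end{theorem}

In view of (\ref{Lam}), it contains the monotonicity conjectured by Clayton and Berry (1985).

\begin{corollary}
\label{coro2}
If $A_n$ is regular with $a_1>0$, then $\Lambda(MF;A_n)\geq\Lambda(\tilde MF;A_n)$ whenever $0<M<\tilde M$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm2}]
We use induction from $n=0$. The inequality for $W^2$ follows from (\ref{W2}) and the induction hypothesis. For $W^1$, let $t=(M+1)/(\tilde M+1)\in(0,1)$, so that
$$t(\tilde MF+\delta_x)=MF+(1-t)F+t\delta_x.$$
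Multiplication by $t$ lowers the weight of $\tilde MF+\delta_x$ and leaves its mean distribution unchanged. Hence, for $X\sim F$,
\begin{equation}
\label{chain}
E\,V(\tilde MF+\delta_X)\leq E\,V(MF+(1-t)F+t\delta_X)\leq E\,V(MF+\delta_X).
\end{equation}
The first inequality is the induction hypothesis, and the second is (\ref{K}) with $\alpha=MF$, $r=1-t$ and $s=t$. Adding $a_1EX$ gives $W^1(\tilde MF)\leq W^1(MF)$.
\end{proof}

{\bf Remark 1.} The extensions noted in Remark~1 of Yu (2011a) are covered as well. With more than two arms, each further arm is treated exactly like arm 2. With an infinite horizon and $\sum_ia_i<\infty$, the bound (\ref{bound}) shows that stopping after stage $n$ changes the value by at most $(m(\alpha_1)+m(\alpha_2))\sum_{i>n}a_i$. Both theorems then follow by letting $n\to\infty$.

\medskip
Clayton and Berry also conjectured strict monotonicity of $\Lambda$ under uniform discounting, and Yu (2011a, Remark~2) outlines an argument for it. We close with a full proof, obtained by examining equality in (\ref{chain}). Nothing above depends on it.

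\begin{proposition}
\label{prop1}
The inequality in Corollary~\ref{coro2} is strict if, in addition, $n\geq2$, $a_2>0$ and $F$ is not a point mass.
\end{proposition}

Let $\mu(\gamma)$ denote the mean of $\gamma/\gamma(\mathbf R)$. The next lemma says that lowering the weight is a strict gain whenever the value exceeds the payoff from staying with a single arm.

\begin{lemma}
\label{lem2}
Let $\alpha_2=\delta_\lambda$, let $A_n$ be any discount sequence, and put $h(z)=\max\{z,\lambda\}\sum_{i=1}^na_i$. For $0<M<\tilde M$ and $X\sim F$:
\begin{enumerate}
\item[(a)] if $W(\tilde MF)>h(\mu(F))$, then $W(MF)>W(\tilde MF)$;
\item[(b)] if $E\,W(\tilde MF+\delta_X)>h(\mu(F))$, then $E\,W(MF+\delta_X)>E\,W(\tilde MF+\delta_X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that (a) implies (b) for the same $n$. By Theorem~\ref{thm2} and Lemma~\ref{lem1}, the chain (\ref{chain}) holds with $W$ in place of $V$. If the conclusion of (b) fails, its three terms have a common value $u$. The first inequality in the chain holds for each value of $X$, so it is then an equality almost surely. By (a), applied with weights $M+1<\tilde M+1$,
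$$W(\tilde MF+\delta_X)\leq h(\mu(\tilde MF+\delta_X))\quad\mbox{almost surely}.$$
Now $\mu(\tilde MF+\delta_X)=(1-t)\mu(F)+t\mu(MF+\delta_X)$ and $h$ is convex. Also $h(\mu(\gamma))\leq W(\gamma)$ for every $\gamma$, since one may use a single arm throughout. Taking expectations gives $u\leq(1-t)h(\mu(F))+tu$. Thus $u\leq h(\mu(F))$, and the hypothesis of (b) fails too.

We prove (a) by induction; it is vacuous for $n=0$. Suppose $W(\tilde MF)>h(\mu(F))$, and take an arm that is optimal initially when $\alpha_1=\tilde MF$. Its expected first payoff is at most $a_1\max\{\mu(F),\lambda\}$, so the expected value of the remaining stages exceeds $\max\{\mu(F),\lambda\}\sum_{i\geq2}a_i$. This expected value rises strictly when $\tilde M$ is replaced by $M$: use (b) for $A_n^1$ if the arm is arm 1, and (a) for $A_n^1$ if it is arm 2. The expected first payoff is unchanged, so $W(MF)>W(\tilde MF)$.
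\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop1}]
Take $\alpha_2=\delta_\lambda$ with $\lambda=\Lambda(\tilde MF;A_n)$. Put $\mu=\mu(F)$, $b=\sum_{i\geq2}a_i>0$ and $u=E\,V(\tilde MF+\delta_X)$, where $X\sim F$. Both arms are optimal initially when $\alpha_1=\tilde MF$, and after the first stage one may stay with the arm of higher mean. Therefore
$$a_1\mu+u=\lambda(a_1+b),\qquad u\geq b\,E\max\left\{\mu+\frac{X-\mu}{\tilde M+1},\ \lambda\right\}.$$
The inequality gives $u\geq b\mu$, so the equation gives $\mu\leq\lambda$. If $\mu=\lambda$, the inequality gives $u>b\lambda$ because $X$ is nondegenerate, and this contradicts the equation. Hence $\mu<\lambda$, and the equation gives $u>b\lambda=b\max\{\mu,\lambda\}$. Lemma~\ref{lem2}(b), applied to $A_n^1$, now yields
$$W(MF)\geq a_1\mu+E\,V(MF+\delta_X)>a_1\mu+u=\lambda\sum_{i=1}^na_i.$$
By (\ref{Lam}), $\Lambda(MF;A_n)>\lambda$.
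\end{proof}

{\bf Remark 2.} The outline in Yu (2011a, Remark~2) passes through the assertion that, under uniform discounting with $n\geq2$, Theorem~\ref{thm2} is strict whenever $F$ is nondegenerate and arm 1 is optimal initially. That assertion needs a further hypothesis, such as the one in Lemma~\ref{lem2}(a). If $F$ is supported on $[0,1]$ and $\alpha_2=\delta_{-1}$, then arm 1 is always optimal and the value is $n\mu(F)$ for every $M$. Proposition~\ref{prop1} shows that the conclusion drawn there about $\Lambda$ is nevertheless correct.

\end{document}
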